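\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loi}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\finl}{\hfill$\Box$\medskip}
\newcommand{\fint}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf An entropy threshold for the efficiency of quasi-likelihood estimation and change-point detection in integer-valued time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study the INGARCH(1,1) model in which the distribution of a count given its conditional mean is unknown. We compute the semiparametric efficiency bound, construct an estimator that attains it, and derive retrospective and sequential change-point procedures. The main result decides when a quasi-likelihood can reach this bound. Let $\beta$ be the feedback coefficient and $h$ the entropy rate of the counts. For a conditional distribution that is nowhere of linear exponential type and for almost every $\beta$, the best quasi-likelihood is efficient if and only if $\beta e^{h}\le1$. It is inefficient at every algebraic $\beta$. The proof also shows that, for any stationary ergodic counts with finite mean, $\sum_{j\ge0}\beta^jY_{-j}$ has a density for almost every $\beta\in(e^{-h},1)$, with no transversality condition.

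\section{Introduction}
This paper deals with count time series whose conditional mean is modelled while the conditional distribution is left free. Let $g(\cdot|\lambda)$, $\lambda>0$, be distributions on $\N_0=\{0,1,\dots\}$ such that $g(\cdot|\lambda)$ has mean $\lambda$, and let $\theta=(\omega,a,\beta)$.

\medskip
{\bf Class} $\mathcal{IN}(\theta,g)$: A process $\{Y_t,\,t\in\Z\}$ with natural filtration $(\mathcal F_t)$ is in $\mathcal{IN}(\theta,g)$ when
\begin{equation}\label{model}
\prob(Y_t=y|\mathcal F_{t-1})=g(y|\lambda_t),\qquad \lambda_t=\omega+aY_{t-1}+\beta\lambda_{t-1}.
\end{equation}
The Poisson, negative binomial, zero-inflated and mixed Poisson INGARCH(1,1) models have this form. Here both $\theta$ and $g$ are unknown.

\medskip
Likelihood-based tests for a change in $\theta$ are given by Doukhan and Kengne (2015) and Diop and Kengne (2017). Diop and Kengne (2020) dispensed with the knowledge of $g$. Their retrospective and sequential procedures compare, across subsamples, the Poisson quasi-maximum likelihood estimators (PQMLE) of Ahmad and Francq (2016); epidemic changes are treated in Diop and Kengne (2021). They work in a wider class, in which only the conditional mean is specified, use (\ref{model}) in their simulations, and suggest the negative binomial QMLE of Aknouche {\it et al.} (2018) as a next step. The local power of such procedures is set by the precision of the estimator. We ask how far this precision can be pushed, and whether some quasi-likelihood reaches the limit.

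\medskip
Among quasi-likelihoods, the best one weights the residuals by the inverse conditional variance (Godambe (1985), Aknouche and Francq (2023)). It is efficient when the conditional distribution may depend on the past in an arbitrary way (Chamberlain (1987), Wefelmeyer (1996)). For INAR models with unknown innovation law, efficient estimation was settled by Drost {\it et al.} (2009). We know of no corresponding result for (\ref{model}).

Model (\ref{model}) contains a restriction that quasi-likelihoods ignore: two pasts with the same $\lambda_t$ give the same distribution to $Y_t$. This is informative if a small move of $\beta$ separates the two conditional means. Since $\lambda_t$ is an affine function of $\sum_j\beta^jY_{t-1-j}$, the question is whether this sum determines its own derivative in $\beta$. The $Y_t$ being integers, it may well determine the entire past.

Such sums generalize Bernoulli convolutions. For independent digits from a finite set, absolute continuity for almost every $\beta>e^{-h}$ is due to Solomyak (1995), Peres and Solomyak (1998) and Shmerkin (2014). For dependent digits from a finite set, Jordan and Rapaport (2021) compute the dimension. To our knowledge, absolute continuity for general dependent digits has been obtained only under transversality, a condition that excludes double zeros of certain power series; see B\'ar\'any {\it et al.} (2022), who also let the law of the digits depend on the parameter. This condition fails for unbounded counts.

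\medskip
The contributions of this paper are the following.
\begin{itemize}
\item[(i)] We find the efficiency bound in (\ref{model}) and show that, for almost every $\beta$, the threshold $\beta e^h=1$ separates the cases where the best quasi-likelihood attains it from those where it does not (Theorem \ref{main}). Linear exponential families, for which it always does, are set apart.
\item[(ii)] We prove the underlying absolute continuity theorem for arbitrary ergodic counts (Theorem \ref{digits}). Transversality is replaced by an argument on the successive derivatives of the series.
\item[(iii)] We construct an estimator that attains the bound at every $\theta$ without knowledge of $g$. It yields retrospective and sequential procedures, and the exact power envelope when $g$ may change along with $\theta$ (Theorems \ref{est}, \ref{retro} and \ref{seq}).
\end{itemize}

Section 2 gives the assumptions, the bound and the threshold. Sections 3 and 4 deal with retrospective and sequential detection. Examples are in Section 5, concluding remarks in Section 6 and proofs in Section 7.

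\section{Assumptions and efficiency of the quasi-likelihood}
We use the following notation:
\begin{itemize}
\item $s(y,\lambda)=\partial_\lambda\log g(y|\lambda)$, $\mathcal I(\lambda)=\sum_ys(y,\lambda)^2g(y|\lambda)$, and $v(\lambda)$ is the variance of $g(\cdot|\lambda)$;
\item $\dot\lambda_t$ is the gradient in $\theta$ of $\lambda_t=\omega/(1-\beta)+a\sum_{j\ge0}\beta^jY_{t-1-j}$, and $D_t=\partial\lambda_t/\partial\beta$ is its last coordinate;
\item $h=\E[-\log g(Y_t|\lambda_t)]$ is the entropy rate, which depends on $(\theta,g)$;
\item $T_{\ell,k}=\{\ell,\dots,k\}$, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.
\end{itemize}
The assumptions are:
\begin{enumerate}
\item[(\textbf{A0}):] $\omega,a,\beta>0$ and $a+\beta<1$;
\item[(\textbf{A1}):] for each $y$, $g(y|\cdot)$ is positive and of class $C^2$, and $\partial_\lambda\sum_{z\le y}g(z|\lambda)<0$;
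\item[(\textbf{A2}):] $v$ and $\mathcal I$ are finite and continuous, and $\mathcal I(\lambda)+\sup_y|\partial^2_\lambda g(y|\lambda)|$ is bounded on $[c,\infty)$ for each $c>0$;
\item[(\textbf{A3}):] $\E Y_t^4<\infty$.
\end{enumerate}
By (\textbf{A1}), $g(\cdot|\lambda)$ increases stochastically with $\lambda$. Take for $Y_t$ the quantile of $g(\cdot|\lambda_t)$ at a uniform variable, these variables being independent. Two solutions driven by the same uniform variables then satisfy
\begin{equation}\label{coupl}
\E|Y_t-\bar Y_t|=\E|\lambda_t-\bar\lambda_t|.
\end{equation}
So the recursion contracts in $L^1$ at rate $a+\beta$, and it has a stationary ergodic solution with mean $\omega/(1-a-\beta)$ (see Aknouche and Francq (2021)). We always work with this solution.

\medskip
The asymptotic precision (inverse covariance matrix) of the Poisson QMLE, of the negative binomial QMLE and of any weighted least squares estimator is at most
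\[
\Sigma_Q=\E\big[\dot\lambda_t\dot\lambda_t'/v(\lambda_t)\big],
\]
with equality for the weights $1/v(\lambda_t)$. With $\mathbf e=(0,0,1)'$, define
\begin{equation}\label{sig}
\Sigma_*=\Sigma_Q+\E\Big[\Big(\mathcal I(\lambda_t)-\frac1{v(\lambda_t)}\Big)\var(D_t|\lambda_t)\Big]\,\mathbf e\mathbf e'.
\end{equation}
We have $\mathcal I(\lambda)v(\lambda)\ge1$, with equality if and only if $s(\cdot,\lambda)$ is affine. Thus $\Sigma_*=\Sigma_Q$ for linear exponential families. The opposite case is
\begin{enumerate}
\item[(\textbf{NE}):] $\mathcal I(\lambda)v(\lambda)>1$ for all $\lambda>0$.
\end{enumerate}

Let $\mathcal K$ be the space of functions $\kappa(y,\lambda)$ with compact support in $\N_0\times(0,\infty)$, of class $C^2$ in $\lambda$, such that $\sum_y\kappa g=\sum_yy\kappa g=0$. For large $n$, the family $g(1+\kappa/\sqrt n)$ has mean $\lambda$ and satisfies (\textbf{A1})--(\textbf{A2}). For $\tau\ge0$, $\delta\in\R^3$ and $\kappa\in\mathcal K$, let $\prob^n_{\tau,\delta,\kappa}$ be the law of the process that follows the stationary model $(\theta,g)$ up to time $[n\tau]$ and then continues the recursion with $(\theta+\delta/\sqrt n,\ g(1+\kappa/\sqrt n))$. When $\tau=0$, the sample $Y_1,Y_2,\dots$ contains no change. An estimator $\check\theta_n$ is \emph{regular} if $\sqrt n(\check\theta_n-\theta)-\delta$ has the same limit law under all the $\prob^n_{0,\delta,\kappa}$.

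\begin{thm}\label{bound}
Under (\textbf{A0})--(\textbf{A3}), the matrices $\Sigma_Q$ and $\Sigma_*$ are positive definite, and the limit law of any regular estimator is the convolution of $\mathcal N(0,\Sigma_*^{-1})$ with some probability measure.
\end{thm}

The projection behind (\ref{sig}) is of the kind familiar in index models for independent data (see Ma and Zhu (2013)). The difficulty here is to decide whether $\var(D_t|\lambda_t)$ vanishes. This is our main result.

\begin{thm}\label{main}
Fix $\omega>0$, $a\in(0,1)$ and $g$ satisfying (\textbf{A1})--(\textbf{A2}). For Lebesgue almost every $\beta\in(0,1-a)$:
\begin{enumerate}
\item[(i)] if $\beta e^h\le1$, the whole past $(Y_{t-1},Y_{t-2},\dots)$ is a.s.\ a function of $\lambda_t$;
\item[(ii)] if $\beta e^h>1$, then $\lambda_t$ has a density and $D_t$ is not a.s.\ a function of $\lambda_t$.
\end{enumerate}
For every algebraic $\beta\in(0,1-a)$, $D_t$ is not a.s.\ a function of $\lambda_t$. Consequently, under (\textbf{A3}) and (\textbf{NE}),
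\[
\Sigma_*=\Sigma_Q\iff\beta e^h\le1\qquad\text{for almost every }\beta,
\]
whereas $\Sigma_*\ne\Sigma_Q$ for every algebraic $\beta$.
\end{thm}

The exceptional set therefore cannot be removed: it contains all the rational numbers below the threshold. Theorem \ref{main} rests on a result that involves no model for the counts.

\begin{thm}\label{digits}
For $\beta$ in an open subinterval of $(0,1)$, let $P_\beta$ be the law of a stationary ergodic $\N_0$-valued process with finite mean and entropy rate $h(\beta)$. Assume that, on each compact subinterval, $P_\beta$ and $P_{\bar\beta}$ can be coupled so that
\begin{equation}\label{lip}
\sup_t\E|Y_t-\bar Y_t|\le C|\beta-\bar\beta|.
\end{equation}
Put $U_k=\partial_\beta^k\sum_{j\ge0}\beta^jY_{-1-j}$. For almost every $\beta$, the following hold under $P_\beta$:
\begin{enumerate}
\item[(i)] $U_0$ has a density, or else the conditional law of $(Y_{-1},Y_{-2},\dots)$ given $U_0$ is a point mass with positive probability;
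\item[(ii)] if $U_1$ is a.s.\ a function of $U_0$, then so is $(Y_{-1},Y_{-2},\dots)$;
\item[(iii)] if $\beta e^{h(\beta)}>1$, then $U_0$ has a density and $U_1$ is not a.s.\ a function of $U_0$.
\end{enumerate}
\end{thm}

\begin{rmrk}\rm
Condition (\ref{lip}) holds trivially when $P_\beta$ does not depend on $\beta$. For fair coin tosses, (iii) contains the absolute continuity theorem of Solomyak (1995). Almost sure injectivity of typical linear projections is studied by Bara\'nski {\it et al.} (2020), and its link with singularity by Tasso (2025). Neumann (2011) built a nonlinear Poisson autoregression whose intensity encodes the past. Theorem \ref{main} shows that this is typical in the ordinary linear model with small feedback.
\end{rmrk}

\section{Efficient estimation for retrospective change-point detection}
We correct the PQMLE by one step. The construction combines the double residuals of Robinson (1988), a growing number of moment conditions as in Newey (1988), and Le Cam's discretization. It has to work when $\lambda_t$ has no density and $\E(D_t|\lambda_t)$ is merely measurable.

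Let $L=\lceil\log^2n\rceil$. We set aside $L$ observations as initial values and call the others $Y_1,\dots,Y_n$. Fix continuous functions $w_i:\R^2\to[-1,1]$, $i\ge1$, whose span is dense in $L^2$ of every finite measure; sines and cosines with rational frequencies will do.
\begin{enumerate}
\item Let $\widetilde\theta$ be a $\sqrt n$-consistent estimator, such as the PQMLE, rounded to the grid $n^{-1/2}\Z^3$. Let $x_t$ and $\dot x_t$ be the value and the gradient at $\widetilde\theta$ of $\omega/(1-\beta)+a\sum_{0\le j<L}\beta^jY_{t-1-j}$. Put $W_{i,t}=w_i(x_t,\mathbf e'\dot x_t)$.
\item Let $b=n^{-3/10}$. A \emph{cell} is an interval $c=[jb,(j+1)b)\subset[0,L]$. If $x_t\in c$, put $\zeta_t=(1,\,x_t/b-j)'$. With $\sigma_{\min}$ the smallest eigenvalue, define
\[
\widehat p_c=\frac1n\sum_{t=1}^n\one_{x_t\in c},\quad
\widehat M_c=\frac1n\sum_{t=1}^n\one_{x_t\in c}\,\zeta_t\zeta_t',\quad
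\widehat\gamma_c=\min\Big\{1,\Big(\frac{\sigma_{\min}(\widehat M_c)\log n}{\widehat p_c+n^{-1/2}}-1\Big)^+\Big\}.
\]
Let $\widehat\gamma_t$ be the weight of the cell containing $x_t$, and zero if there is none.
\item In each cell of positive weight, regress $W_{i,t}$ and $\one_{Y_t=y}$ on $(1,x_t)$ by least squares over $t\le n$. Call the residuals $\widehat e_{i,t}$ and $\widehat f_{y,t}$, and let $\widehat d_{y,t}$ be the slope of the second regression.
\item For $i,y\le L$, stack the variables $W_{i,t}(Y_t-x_t)$ and $\widehat\gamma_t\widehat e_{i,t}\widehat f_{y,t}$ into a vector $\widehat\psi_t$. The corresponding rows of $\widehat\Gamma$ are the averages over $t\le n$ of $W_{i,t}\dot x_t'$ and $\widehat\gamma_t\widehat e_{i,t}\widehat d_{y,t}\dot x_t'$. Put
\[
\widehat\Omega=\frac1n\sum_{t=1}^n\widehat\psi_t\widehat\psi_t'+\frac1L\,\mathrm{Id},\qquad
\widehat\Sigma=\widehat\Gamma'\widehat\Omega^{-1}\widehat\Gamma,\qquad
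\widehat A=\widehat\Sigma^{-1}\widehat\Gamma'\widehat\Omega^{-1}.
\]
\end{enumerate}
The estimator on a set of times $\mathcal T$ is
\[
\widehat\theta(\mathcal T)=\widetilde\theta+\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\widehat A\,\widehat\psi_t.
\]
For $t>n$, $\widehat\psi_t$ is computed with the same weights and fitted lines. The efficient score is
\[
S_t^*=\E(\dot\lambda_t|\lambda_t)\frac{Y_t-\lambda_t}{v(\lambda_t)}+\mathbf e\,\big(D_t-\E(D_t|\lambda_t)\big)s(Y_t,\lambda_t).
\]

\begin{thm}\label{est}
Under (\textbf{A0})--(\textbf{A3}), $\widehat\Sigma\to\Sigma_*$ in probability and, for each $1\le T<\infty$,
\[
\max_{k\le Tn}\Big\|k\big(\widehat\theta(T_{1,k})-\theta\big)-\Sigma_*^{-1}\sum_{t=1}^kS_t^*\Big\|=o_P(\sqrt n).
\]
In particular, $\widehat\theta(T_{1,n})$ is regular with limit law $\mathcal N(0,\Sigma_*^{-1})$.
\end{thm}

No value of $\beta$ is excluded here. Consider now the local testing problem
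\begin{enumerate}
\item[H$_0$:] $(Y_1,\dots,Y_n)$ has law $\prob^n_{0,\delta,\kappa}$ for some $(\delta,\kappa)$;
\item[H$_1$:] it has law $\prob^n_{\tau,\delta,\kappa}$ with $0<\tau<1$ and $\delta\ne0$.
\end{enumerate}
As in Diop and Kengne (2020), the two regimes need not share their conditional distribution. We insert the new estimator in their statistic:
\[
\widehat C_n=\max_{1\le k<n}\frac{k^2(n-k)^2}{n^3}\big\|\widehat\Sigma^{1/2}\big(\widehat\theta(T_{1,k})-\widehat\theta(T_{k+1,n})\big)\big\|^2.
\]
With $B$ a standard Brownian motion in $\R^3$, let $B_{\tau,\delta}(u)=B(u)+(u-\tau)^+\Sigma_*^{1/2}\delta$.

\begin{thm}\label{retro}
Assume (\textbf{A0})--(\textbf{A3}).
\begin{enumerate}
\item[(i)] Under $\prob^n_{\tau,\delta,\kappa}$, $\widehat C_n\loi\sup_{0\le u\le1}\|B_{\tau,\delta}(u)-uB_{\tau,\delta}(1)\|^2$. Under H$_0$, the process in this limit is a Brownian bridge.
\item[(ii)] If the tests $\phi_n$ have asymptotic level $\alpha$ along each sequence in H$_0$, then for $0<\tau<1$ and $\delta\neq0$,
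\[
\inf_{\kappa\in\mathcal K}\limsup_n\E^n_{\tau,\delta,\kappa}\phi_n\le\Phi\big(\sqrt{\tau(1-\tau)\,\delta'\Sigma_*\delta}-z_\alpha\big).
\]
The one-sided test based on $\delta'\widehat\Sigma\big(\widehat\theta(T_{[n\tau]+1,n})-\widehat\theta(T_{1,[n\tau]})\big)$ has this limiting power for every $\kappa$.
\end{enumerate}
\end{thm}

By Anderson's inequality, the limiting power in (i) is a non-decreasing function of $\delta'\Sigma_*\delta$. By (ii), no test can guarantee a larger noncentrality. For almost every $\beta$ above the threshold and under (\textbf{NE}), this noncentrality exceeds $\delta'\Sigma_Q\delta$ as soon as the change affects $\beta$.

\section{Sequential change-point detection}
Suppose that a historical sample $Y_1,\dots,Y_m$ is available and that monitoring runs until time $[Tm]$, with $1<T<\infty$. The hypotheses are
\begin{enumerate}
\item[H$_0^*$:] the observations have law $\prob^m_{0,\delta,\kappa}$ for some $(\delta,\kappa)$;
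\item[H$_1^*$:] they have law $\prob^m_{\tau,\delta,\kappa}$ with $1\le\tau<T$ and $\delta\ne0$.
\end{enumerate}
Carry out Steps 1--4 with $n=m$ and define, for $m\le\ell<k$, the detector
\[
\widehat D_{k,\ell}=\sqrt m\,\frac{k-\ell}k\big\|\widehat\Sigma^{1/2}\big(\widehat\theta(T_{\ell+1,k})-\widehat\theta(T_{1,m})\big)\big\|.
\]
An alarm is raised at the first $k$ for which $\max_\ell\widehat D_{k,\ell}$ exceeds a constant.

\begin{thm}\label{seq}
Assume (\textbf{A0})--(\textbf{A3}).
\begin{enumerate}
\item[(i)] Under $\prob^m_{\tau,\delta,\kappa}$,
\[
\max_{m\le\ell<k\le Tm}\widehat D_{k,\ell}\loi\sup_{1\le r<u\le T}\frac1u\big\|B_{\tau,\delta}(u)-B_{\tau,\delta}(r)-(u-r)B_{\tau,\delta}(1)\big\|.
\]
Under H$_0^*$, the drift cancels and the limit is pivotal.
\item[(ii)] Let $N_m$ be alarm times whose asymptotic false alarm probability is at most $\alpha$ along each sequence in H$_0^*$. For $1\le\tau<u\le T$ and $\delta\ne0$,
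\[
\inf_{\kappa\in\mathcal K}\limsup_m\prob^m_{\tau,\delta,\kappa}(N_m\le um)\le\Phi\big(\sqrt{\tau(1-\tau/u)\,\delta'\Sigma_*\delta}-z_\alpha\big).
\]
For given $(\tau,u,\delta)$, the bound is attained by a rule based on $\widehat\theta$.
\end{enumerate}
\end{thm}

The limit in (i) involves both ends of the window. The functional displayed in Corollary 4.2 of Diop and Kengne (2020) is its restriction to $r=1$, so its quantiles should not be used here.

\section{Some examples}
Let $g(\cdot|\lambda)$ be the Poisson law with random mean $\lambda Z$, where $Z\ge0$, $\E Z=1$ and $\E Z^2<\infty$. Then (\textbf{A1})--(\textbf{A2}) hold, with $v(\lambda)=\lambda+\lambda^2\var Z$ and $\mathcal I(\lambda)\le1/\lambda$. Moreover,
\[
\lambda s(y,\lambda)=y-(y+1)g(y+1|\lambda)/g(y|\lambda),
\]
which is affine in $y$ only for the Poisson and negative binomial laws. So (\textbf{NE}) holds unless $Z$ is constant or gamma. For the zero-inflated Poisson law with $\prob(Z=0)=p$, we have $\mathcal I(\lambda)v(\lambda)\sim p\lambda/(1-p)$ as $\lambda\to\infty$. The information $\mathcal I$ in (\ref{sig}) can thus be far larger than $1/v$.

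Both sides of the threshold occur. The geometric law maximizes entropy for a given mean, so $h\le1+\log(1+\E Y_t)$ and small values of $\beta$ lie below the threshold. In the mixed Poisson family, $h\to\infty$ as $\omega\to\infty$, so any fixed $\beta$ lies above it when the counts are large. As a rough order of magnitude, a conditional variance of $20$ gives $e^{-h}\approx0.05$ by a Gaussian approximation. The transaction data in Diop and Kengne (2020) have variance $23.8$ and fitted feedback coefficients $0.11$ and $0.61$.

\section{Concluding remarks}
For typical parameters below the threshold, the conditional mean encodes the past. The assumption that the conditional law depends on the past only through its mean then adds no first-order information on $\theta$, and an optimally weighted quasi-likelihood cannot be improved. Above the threshold the assumption is informative, and a one-step correction of the PQMLE extracts all the information.

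The new procedures use (\ref{model}); unlike the PQMLE, they are not claimed to be valid when only the conditional mean is specified. Their tuning was chosen for the proofs, and we have not studied their behaviour in finite samples. Higher-order and nonlinear recursions remain open, as does the question whether Theorem \ref{main} has any exception to inefficiency above the threshold.

\section{Proofs of the main results}
The letter $C$ stands for a constant that may change from line to line.

\subsection{Results on the efficiency of the quasi-likelihood}
\subsubsection{Proof of Theorem \ref{bound}}
By (\textbf{A1})--(\textbf{A2}) and Scheff\'e's lemma, $\lambda\mapsto\sqrt{g(\cdot|\lambda)}$ is continuously differentiable in $\ell^2$. Its derivative $\frac12s\sqrt g$ is bounded on each $[c,\infty)$. Since $v$ is locally bounded, we may differentiate $\sum g=1$ and $\sum yg=\lambda$ (Ibragimov and Has'minskii (1981), Lemma I.7.2), which gives $\sum sg=0$ and $\sum ysg=1$. Hence
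\[
r_t=s(Y_t,\lambda_t)-(Y_t-\lambda_t)/v(\lambda_t)
\]
is conditionally orthogonal to $1$ and $Y_t$, with conditional variance $\mathcal I-1/v$. In particular $1/v(\lambda_t)$ is bounded and both matrices are finite. We have $\dot\lambda_t=(1,Y_{t-1},\lambda_{t-1})'+\beta\dot\lambda_{t-1}$. So $u'\dot\lambda_t=0$ a.s.\ forces $u'(1,Y_t,\lambda_t)'=0$ a.s., and then $u=0$. Thus $\Sigma_Q$ is positive definite.

Work in the space of square integrable functions of $(Y_t,\lambda_t)$. The set $\mathcal K$ contains
\[
\chi(\lambda)\big(\one_{y=j}-2\cdot\one_{y=j+1}+\one_{y=j+2}\big)/g(y|\lambda),\qquad\chi\in C_c^\infty(0,\infty),\ j\ge0.
\]
A function orthogonal to all of these has zero second differences in $y$. So the closure of $\mathcal K$ is the orthogonal complement of the functions affine in $y$.

Put $S_t=\dot\lambda_ts(Y_t,\lambda_t)$. The first two coordinates of $\dot\lambda_t$ are functions of $\lambda_t$, so $S_t-S_t^*=\E(\dot\lambda_t|\lambda_t)r_t$, whose coordinates lie in the closure of $\mathcal K$. Since $Y_t$ and $D_t$ are independent given $\lambda_t$, the vector $S^*_t$ is orthogonal to $\mathcal K$ and $\E S_t^*S_t^{*\prime}=\Sigma_*$. With $\ell_t=\delta'S_t+\kappa(Y_t,\lambda_t)$, we obtain
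\begin{equation}\label{proj}
\E S_t^*\ell_t=\Sigma_*\delta,\qquad\inf_{\kappa\in\mathcal K}\E\ell_t^2=\delta'\Sigma_*\delta.
\end{equation}

For $t>[n\tau]$, the perturbed recursion gives the conditional mean $\lambda_t+d_t/\sqrt n$, where $d_{[n\tau]}=0$ and $d_t=\delta'(1,Y_{t-1},\lambda_{t-1})'+(\beta+\delta_3/\sqrt n)d_{t-1}$. With sums over $[n\tau]<t\le Tn$, this gives $n^{-1}\sum_t\E(d_t-\delta'\dot\lambda_t)^2\to0$. Let $q_t$ be the ratio of the perturbed to the unperturbed conditional probability of $Y_t$. Differentiability in $\ell^2$ and dominated convergence yield
\[
\sum_t\E\Big(\sqrt{q_t}-1-\frac{\ell_t}{2\sqrt n}\Big)^2\to0.
\]
The $\ell_t$ are stationary, ergodic, square integrable martingale differences. Lemma 1 of Swensen (1985) therefore gives
\begin{equation}\label{lan}
\sum_t\log q_t=\frac1{\sqrt n}\sum_t\ell_t-\frac{T-\tau}2\,\E\ell_0^2+o_P(1).
\end{equation}
Take $\tau=0$ and $T=1$. By (\ref{proj}), the canonical gradient of $\theta$ is $\Sigma_*^{-1}S^*_t$. The convolution theorem (van der Vaart and Wellner (1996), Theorem 3.11.2) concludes. \fint

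\subsubsection{Proof of Theorem \ref{digits}}
Each sequence of counts defines a curve $\beta\mapsto(\beta,U_0,\dots,U_k)$. We show that where these curves cross, the measure that they carry is absolutely continuous. On the singular part, $U_{k+1}$ is then determined by $U_0,\dots,U_k$, and the argument can be repeated.

Fix $k\ge0$. On $\R^{k+2}$, with points $(z,u)=(z,u_0,\dots,u_k)$, consider the vector fields
\[
X_1=\partial_z+\sum_{i<k}u_{i+1}\partial_{u_i},\qquad X_2=\partial_{u_k}.
\]
They are left-invariant for the product $(z,u)(\bar z,\bar u)=(z+\bar z,e^{\bar z\mathsf S}u+\bar u)$, where $\mathsf Su=(u_1,\dots,u_k,0)$. With the dilations $r\cdot(z,u)=(rz,r^{k+1}u_0,\dots,ru_k)$, this is a stratified group of homogeneous dimension $Q=1+(k+1)(k+2)/2$. Its Haar measure is Lebesgue measure, written $\mathrm{Leb}$.

Let $d$ be the Carnot--Carath\'eodory distance, $\mathsf B(x,r)$ its open balls, $|x|=d(0,x)$ and $\|\nabla\phi\|=\|X_1\phi\|_\infty+\|X_2\phi\|_\infty$. Since $(z,u)^{-1}(z,\bar u)=(0,\bar u-u)$ and homogeneous norms are equivalent,
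\begin{equation}\label{hold}
|\phi(z,u)-\phi(z,\bar u)|\le C\|\nabla\phi\|\sum_{i=0}^k|u_i-\bar u_i|^{1/(k+1-i)}.
\end{equation}
We use two classical facts (Folland (1975), Sections 1--2; Folland and Stein (1982), Chapter 6; Stein (1993), Chapters I and XIII).
\begin{enumerate}
\item[(F1)] There are functions $E_1,E_2$, smooth away from $0$ and homogeneous of degree $1-Q$, such that $X_1E_1+X_2E_2$ is the Dirac mass at $0$. They are obtained by applying $X_i$ to the fundamental solution of $X_1^2+X_2^2$. Away from $0$, the kernels $K_{ij}=X_jE_i$ are homogeneous of degree $-Q$, have zero mean on annuli, and satisfy $|K_{ij}(x^{-1}y)-K_{ij}(y)|\le C|x||y|^{-Q-1}$ for $|y|\ge2|x|$.
\item[(F2)] For a finite signed measure $\sigma$, put
\[
\mathcal M\sigma(x)=\sup_{r>0}r^{-Q}|\sigma|(\mathsf B(x,r)),\qquad K_{ij}^*\sigma(x)=\sup_{r>0}\Big|\int_{d(x,y)>r}K_{ij}(x^{-1}y)\,d\sigma(y)\Big|.
\]
Each of these functions exceeds $R$ on a set of Lebesgue measure at most $C\|\sigma\|/R$.
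\end{enumerate}
Say that a linear functional $\Lambda$ on $C_c^\infty(\R^{k+2})$ is \emph{of lower order} if, for every $\varepsilon>0$, there is $C_\varepsilon$ such that
\[
|\Lambda(\phi)|\le C_\varepsilon\|\phi\|_\infty+\varepsilon\|\nabla\phi\|.
\]
The next lemma is a form of the absolute continuity criterion of De Philippis and Rindler (2016), extended to stratified groups by De Philippis {\it et al.} (2025). The use of weak type estimates is theirs. We give a proof of the form needed here.

\begin{lem}\label{ac}
Let $\nu$ be a finite positive measure on $\R^{k+2}$. If $\phi\mapsto\int X_i\phi\,d\nu$ is of lower order for $i=1,2$, then $\nu$ is absolutely continuous.
\end{lem}

\pf Fix $\varepsilon>0$. By the Hahn--Banach and Riesz theorems, there are finite signed measures $\mu_i$ and $\sigma_{ij}$, with $\|\sigma_{ij}\|\le\varepsilon$, such that
\begin{equation}\label{hb}
\int X_i\phi\,d\nu=\int\phi\,d\mu_i+\sum_j\int X_j\phi\,d\sigma_{ij}.
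\end{equation}
Using dilated cut-off functions, this extends to smooth $\phi$ such that $\phi$, $X_1\phi$ and $X_2\phi$ are bounded.

Take $\varphi\in C_c^\infty$ with $\varphi\ge\one_{\mathsf B(0,1)}$ and put $\psi_i(y)=\int\varphi(x)E_i(x^{-1}y)dx$. By (F1), the $\psi_i$ are smooth, $X_1\psi_1+X_2\psi_2=\varphi$, and
\[
|\psi_i(y)|\le C(1+|y|)^{1-Q},\qquad\Big|X_j\psi_i(y)-K_{ij}(y)\one_{|y|>1}\int\varphi\Big|\le C(1+|y|)^{-Q-1}.
\]
Apply (\ref{hb}) to $\phi(y)=r^{1-Q}\psi_i(r^{-1}\cdot(x^{-1}y))$, sum over $i$ and take the supremum over $r$. This gives
\[
\mathcal M\nu(x)\le C\sum_i\int d(x,y)^{1-Q}d|\mu_i|(y)+C\sum_{i,j}\big(K_{ij}^*\sigma_{ij}(x)+\mathcal M\sigma_{ij}(x)\big).
\]
The first term is the sum of a bounded and an integrable function of $x$. It thus exceeds $R$ on a set of measure $o(1/R)$. By (F2), the open sets $O_R=\{\mathcal M\nu>R\}$ satisfy
\begin{equation}\label{weak}
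\limsup_{R\to\infty}R\,\mathrm{Leb}(O_R)\le C\varepsilon,
\end{equation}
with $C$ independent of $\varepsilon$.

Balls of radius $r$ centred outside $O_R$ have mass at most $Rr^Q$. By the $5r$-covering lemma, $\nu$ is absolutely continuous outside $O_R$, so its singular part $\nu_s$ is carried by $O_R$. The same lemma covers $O_R$ by balls $\mathsf B(x_l,r_l)$, with $r_l=d(x_l,O_R^c)$, such that the $\mathsf B(x_l,r_l/5)$ are disjoint. Each $\mathsf B(x_l,r_l)$ lies in a ball of radius $2r_l$ centred outside $O_R$. Hence
\[
\|\nu_s\|\le\nu(O_R)\le R\sum_l(2r_l)^Q\le CR\,\mathrm{Leb}(O_R).
\]
By (\ref{weak}), $\|\nu_s\|\le C\varepsilon$ for every $\varepsilon$. \finl

Fix a compact interval $\mathcal B$ of values of $\beta$. Write $\xi_j=Y_{-1-j}$, and let $\mathbf P(d\beta,d\xi)$ be the probability proportional to $\one_{\mathcal B}(\beta)\,d\beta\,P_\beta(d\xi)$, with expectation $\mathbf E$. Put $J_k=(\beta,U_0,\dots,U_k)$.

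\begin{lem}\label{jet}
For every Lebesgue null Borel set $\mathcal Z\subset\R^{k+2}$, we have $U_{k+1}=\mathbf E(U_{k+1}|J_k)$ a.s.\ on $\{J_k\in\mathcal Z\}$.
\end{lem}

\pf For a bounded measurable $w(\beta,\xi)$, define
\[
\Lambda_w(\phi)=\mathbf E\big[w\,\big(X_1\phi(J_k)+U_{k+1}X_2\phi(J_k)\big)\big]=\mathbf E\big[w\,\partial_\beta\phi(J_k)\big].
\]
We claim that $\Lambda_w$ is of lower order.

First let $w=\chi(\beta)\one_A(\xi)$, with $\chi$ smooth and supported in the interior of $\mathcal B$, and $A$ a cylinder. Put $F_\beta(\xi)=w(\beta,\xi)\phi(J_k(\beta,\xi))$. For small $\eta$, a change of variable gives
\begin{equation}\label{ipp}
\int P_\beta(F_{\beta+\eta}-F_\beta)\,d\beta=\int(P_{\beta-\eta}-P_\beta)(F_\beta)\,d\beta.
\end{equation}
Let $N$ exceed the length of $A$. In (\ref{hold}), use the subadditivity of $x\mapsto x^p$ for $p\le1$ and the inequality $|\xi_j-\bar\xi_j|^p\le|\xi_j-\bar\xi_j|$, which holds because the counts are integers. For some $\rho<1$ and $C$ independent of $N$, we get
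\[
|F_\beta(\xi)-F_\beta(\bar\xi)|\le C\|\phi\|_\infty\sum_{j<N}|\xi_j-\bar\xi_j|+C\|\nabla\phi\|\sum_{j\ge N}\rho^j|\xi_j-\bar\xi_j|.
\]
By (\ref{lip}), the right side of (\ref{ipp}) is at most $C|\eta|(N\|\phi\|_\infty+\rho^N\|\nabla\phi\|)$ in absolute value. Divide by $\eta$ and let $\eta\to0$. Dominated convergence applies on the left, since $\sup_{\beta\in\mathcal B}U_{k+1}$ is integrable. The term containing $\partial_\beta w$ is at most $C\|\phi\|_\infty$. As $N$ is arbitrary, the claim holds for this $w$.

Such functions span a dense subspace of $L^1((1+U_{k+1})\mathbf P)$, and $|\Lambda_w(\phi)|\le\|\nabla\phi\|\,\mathbf E[|w|(1+U_{k+1})]$. The claim follows for every bounded $w$.

Now put $\bar U=\mathbf E(U_{k+1}|J_k)$, $\varsigma=\mathrm{sign}(U_{k+1}-\bar U)$ and $V=\mathbf E(|U_{k+1}-\bar U|\,|J_k)$. For $l\ge1$, let $G_l=\{V\ge1/l,\ \bar U\le l\}$ and
\[
w^{(2)}=\one_{G_l}\big(\varsigma-\mathbf E(\varsigma|J_k)\big)/V,\qquad w^{(1)}=\one_{G_l}-\bar Uw^{(2)}.
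\]
These functions are bounded, and conditioning on $J_k$ gives $\Lambda_{w^{(i)}}(\phi)=\mathbf E[\one_{G_l}X_i\phi(J_k)]$. By Lemma \ref{ac}, the law of $J_k$ on $G_l$ is absolutely continuous. Letting $l\to\infty$ gives $\mathbf P(V>0,\,J_k\in\mathcal Z)=0$. \finl

The quantity $h_0$ below is the projection entropy of Feng and Hu (2009), whose results are stated for finitely many digits. We write $H$ for Shannon entropy and $I$ for mutual information; $H(Y_0)$ is finite because $\E Y_0$ is.

\begin{lem}\label{ent}
Fix $\beta$, and put $U=U_0$, $U^+=Y_0+\beta U$ and $h_0=H(Y_0|U)-H(Y_0|U^+)$.
\begin{enumerate}
\item $h_0\le\log(1/\beta)$, with equality if $U$ has a density.
\item If the conditional law of $\xi$ given $U$ is a point mass with positive probability, then $h_0=h$.
\end{enumerate}
\end{lem}

\pf 1. Let $Z$ be an independent standard normal variable. Let $f_r$ be the density of $U+rZ$ and $\mathsf H(r)$ its differential entropy. The variables $U^+$ and $U$ have the same law, so conditioning on $Y_0$ gives
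\[
\mathsf H(\beta r)-\mathsf H(r)=\log\beta+I(Y_0;U^++\beta rZ)-I(Y_0;U+rZ).
\]
By data processing and lower semicontinuity of mutual information, the right side tends to $\log\beta+h_0$ as $r\to0$. Hence $\mathsf H(\beta^j)/j\to\log\beta+h_0$. Since $\E U<\infty$, $\mathsf H$ is bounded above on $(0,1]$, which proves the inequality.

If $U$ has a density, the $f_r$ are uniformly integrable. As $f_r\le1/r$, we have $-\mathsf H(r)\le\log R+\log(1/r)\int_{f_r>R}f_r$ for $R\ge1\ge r$. So the limit is zero.

2. Let $m_t$ be the conditional probability of the realized past $(Y_{t-1},Y_{t-2},\dots)$ given $\sum_j\beta^jY_{t-1-j}$. Write $p(\cdot)$ for the conditional probability of the realized $Y_0$. Since $\sigma(U^+,Y_0)=\sigma(U,Y_0)$, Bayes' formula gives
\[
m_1=m_0\,\frac{p(U^+)\,p(\mathcal F_{-1})}{p(U)}.
\]
The fraction is a.s.\ positive, and its logarithm is integrable with mean $h_0-h$. So $\{m_0>0\}$ is invariant, and it has probability one. By the ergodic theorem, $t^{-1}\log m_t\to h_0-h$ a.s. By stationarity, it tends to $0$ in probability. \finl

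We can now prove the theorem. If $\mathcal Z\subset\R^{k+2}$ is null, so is $\mathcal Z\times\R^l$. By Lemma \ref{jet} and induction, every $U_{k+l}$ is a.s.\ a Borel function of $J_k$ on $\{J_k\in\mathcal Z\}$. The series $\sum\xi_jz^j$ is a.s.\ analytic in the unit disc, so its derivatives at $\beta$ determine $\xi$. Therefore
\begin{equation}\label{det}
\xi\text{ is a.s.\ a function of }J_k\text{ on }\{J_k\in\mathcal Z\}.
\end{equation}

For (i), take $k=0$ and a null set $\mathcal Z$ outside which the law of $J_0$ is absolutely continuous. For almost every $\beta$, the law of $U_0$ under $P_\beta$ is absolutely continuous outside the section $\mathcal Z_\beta$. Either this section has probability zero, or (\ref{det}) gives the second alternative.

For (ii), take $k=1$ and let $\mathcal Z$ be the graph of a Borel version of $\mathbf E(U_1|\beta,U_0)$, which is null in $\R^3$. For almost every $\beta$ at which $U_1$ is a function of $U_0$, we have $J_1\in\mathcal Z$ $P_\beta$-a.s., and (\ref{det}) applies.

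For (iii), Lemma \ref{ent} shows that a point mass with positive probability implies $h\le\log(1/\beta)$. So (iii) follows from (i) and (ii). Countably many intervals $\mathcal B$ cover the parameter set. \fint

\subsubsection{Proof of Theorem \ref{main}}
Drive the stationary solutions for $\beta$ and $\bar\beta$ by the same uniform variables. By (\ref{coupl}),
\[
(1-a-\beta)\,\E|Y_t-\bar Y_t|\le|\beta-\bar\beta|\,\E\bar\lambda_t,
\]
which gives (\ref{lip}). We have $\lambda_0=\omega/(1-\beta)+aU_0$ and $D_0=\omega/(1-\beta)^2+aU_1$. So (ii) is Theorem \ref{digits}(iii).

For (i), note that $H(Y_0|U)=h$ in (\ref{model}), so $h_0=h-H(Y_0|U^+)$. By Theorem \ref{digits}(i) and Lemma \ref{ent}, $h_0$ equals $\log(1/\beta)$ or $h$ for almost every $\beta$. If $\beta e^h\le1$, both cases force $H(Y_0|U^+)=0$. Then $U^+$ determines $Y_0$, hence $U$, and by iteration the whole past.

Let $\beta$ be algebraic, with minimal polynomial $q(z)=\sum_{j\le l}q_jz^j\in\Z[z]$. Its root $\beta$ is simple. Suppose that $U_1=\varphi(U_0)$ a.s. Given $(\xi_j)_{j>l}$, every value of $(\xi_0,\dots,\xi_l)$ has positive probability. So for almost every such tail, the identity holds both when $(\xi_j)_{j\le l}=(q_j^+)_{j\le l}$ and when $(\xi_j)_{j\le l}=(q_j^-)_{j\le l}$. The two values of $U_0$ differ by $q(\beta)=0$, and the two values of $U_1$ by the derivative of $q$ at $\beta$, which is not zero. This is a contradiction.

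The statements on $\Sigma_*$ follow from (\ref{sig}). \fint

\subsection{Results on estimation and change-point detection}
\subsubsection{Proof of Theorem \ref{est}}
The first lemma ensures that the regressions are well conditioned in most cells, even if the law $\pi$ of $\lambda_t$ is singular.

\begin{lem}\label{spread}
For every $\eta>0$ there is $\varepsilon\in(0,1)$ with the following property. Let $b\le a$, and let $F$ be a union of intervals of length at most $\varepsilon b$, with at most one centre in each $[jb,(j+1)b)$. Then $\pi(F)\le\eta$.
\end{lem}

\pf Adding one to $Y_0$, with the other counts unchanged, adds $a\beta^j$ to $\lambda_{j+1}$. Hence
\[
\pi(F+a\beta^j)\ge\E\big[R_j\one_{\lambda_{j+1}\in F}\big],\qquad
R_j=\frac{g(Y_0+1|\lambda_0)}{g(Y_0|\lambda_0)}\prod_{t=1}^j\frac{g(Y_t|\lambda_t+a\beta^{t-1})}{g(Y_t|\lambda_t)}.
\]
Write the $t$-th factor of the product as $(1+z_t)^2$ with $z_t>-1$. By (\textbf{A2}), $\E z_t^2\le C\beta^{2t}$. So $\sum|z_t|<\infty$ and $\inf_jR_j>0$ a.s. There is thus $C_\eta$ such that $\pi(F)\le\eta/2+C_\eta\pi(F+a\beta^j)$ for all $j$ and $F$.

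Average over the first $N$ indices $j$ with $a\beta^j\le b$. If $\varepsilon<\beta^N(1-\beta)$, each point lies in at most three of these translates. So $\pi(F)\le\eta/2+3C_\eta/N$, and it suffices to take $N$ large. \finl

With probability arbitrarily close to one, $\widetilde\theta$ lies in a deterministic set with a bounded number of points, all within $O(n^{-1/2})$ of $\theta$. We may therefore replace it by a deterministic sequence $\theta_n=\theta+O(n^{-1/2})$. For each $n$, the sequence $(x_t,\dot x_t)$ is then stationary. By (\textbf{A3}),
\begin{equation}\label{tay}
\|x_t-\lambda_t\|_4+\|\dot x_t-\dot\lambda_t\|_4=O(n^{-1/2}),\qquad\|x_t-\lambda_t-\dot\lambda_t'(\theta_n-\theta)\|_2=O(n^{-1}).
\end{equation}
Let $p_c,M_c,\gamma_c,\gamma_t$ be the population versions of the quantities in Step 2. Let $\Pi$ be the orthogonal projection on the functions of $x_t$ that are affine on each cell and zero elsewhere. Put $e_{i,t}=W_{i,t}-\Pi W_{i,t}$. For $i,y\le L$, stack the martingale differences
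\[
W_{i,t}(Y_t-\lambda_t)\qquad\text{and}\qquad\gamma_te_{i,t}\big(\one_{Y_t=y}-g(y|\lambda_t)\big)
\]
into a vector $\psi_{n,t}$. Set $\Gamma_n=\E\psi_{n,t}S_t'$ and $\Omega_n=\E\psi_{n,t}\psi_{n,t}'+L^{-1}\mathrm{Id}$.

\begin{lem}\label{lin}
For some $\epsilon>0$, the following hold.
\begin{enumerate}
\item $\displaystyle n^{-1/2}\max_{k\le Tn}\Big\|\sum_{t\le k}(\widehat\psi_t-\psi_{n,t})+k\Gamma_n(\theta_n-\theta)\Big\|+\|\widehat\Gamma-\Gamma_n\|+\|\widehat\Omega-\Omega_n\|=O_P(n^{-\epsilon})$.
\item $\|\E\psi_{n,t}\kappa(Y_t,\lambda_t)\|=O(n^{-\epsilon})$ for each $\kappa\in\mathcal K$.
\item For fixed $i$ and $y$, with $W=w_i(\lambda_t,D_t)$, the coordinates of $\psi_{n,t}$ converge in $L^2$ to
\begin{equation}\label{ideal}
W(Y_t-\lambda_t)\qquad\text{and}\qquad\big(W-\E(W|\lambda_t)\big)\big(\one_{Y_t=y}-g(y|\lambda_t)\big).
\end{equation}
\end{enumerate}
\end{lem}

\pf Write $\lesssim$ for an inequality up to a constant times a fixed power of $\log n$. The number of coordinates is $\lesssim1$ and the number of cells is $\lesssim n^{3/10}$. The bounds below are uniform in $i$ and $y$, so we treat one coordinate at a time.

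Let $F_t$ be a function of $(Y_t,\dots,Y_{t-L})$ and put $\Delta(F)=\max_{k\le Tn}|\sum_{t\le k}(F_t-\E F_t)|$. For each $t$, recompute this window after replacing the uniform variables before time $t-2L$ by a fresh independent copy. The new windows have the same law and are $2L$-dependent. By (\ref{coupl}), they all coincide with the old ones on an event $\mathcal E_n$ of probability at least $1-CnL(a+\beta)^L$. Split the sum into $2L+1$ sums of independent terms. The inequalities of Doob and Bernstein give
\begin{equation}\label{conc}
\|\one_{\mathcal E_n}\Delta(F)\|_2\lesssim\sqrt n\,\|F_t\|_2,\qquad\text{and}\qquad\Delta(F)\lesssim\sqrt n\,\|F_t\|_2+1\ \text{ if }|F_t|\lesssim1.
\end{equation}
The second bound fails with a probability smaller than any power of $n^{-1}$. Truncating $\lambda_t$ at $L$ lags causes an $L^4$ error that is equally small, so below we treat $\lambda_t$ as a function of the window.

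\medskip
1. For a coordinate of the first type, $\widehat\psi_t-\psi_{n,t}=W_{i,t}(\lambda_t-x_t)$ and the row of $\Gamma_n$ is $\E W_{i,t}\dot\lambda_t'$. The claims on the partial sums and on $\widehat\Gamma$ follow from (\ref{tay}) and (\ref{conc}).

Consider a coordinate of the second type. Drop $i$ and $y$, write $g(\cdot)=g(y|\cdot)$ with derivative $\partial g$, and put $f_t=\one_{Y_t=y}-\Pi\one_{Y_t=y}$. The row of $\Gamma_n$ is $\E[\gamma_te_t\partial g(\lambda_t)\dot\lambda_t']$. On the cells, let $\rho_t=\E(f_t|\mathcal F_{t-1})=g(\lambda_t)-\Pi g(\lambda_t)$, and let $\rho_t=0$ elsewhere. The function $g$ is Lipschitz, and within $Cb^2$ of an affine function on each visited cell. As $b^2=n^{-3/5}$, (\ref{tay}) gives
\begin{equation}\label{rho}
\|\rho_t\|_2=O(n^{-1/2}).
\end{equation}

Put $\bar p_c=p_c+n^{-1/2}$ and $\varepsilon_c=(n\bar p_c)^{-1/2}\le n^{-1/4}$. By (\ref{conc}), with probability tending to one, all cells satisfy
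\[
\|\widehat M_c-M_c\|\lesssim\bar p_c\varepsilon_c,\qquad|\widehat\gamma_c-\gamma_c|\lesssim\varepsilon_c,\qquad\sum_{t\le Tn}\one_{x_t\in c}\le Cn\bar p_c.
\]
If $\gamma_c$ or $\widehat\gamma_c$ is positive, both $M_c$ and $\widehat M_c$ then have smallest eigenvalue at least $\bar p_c/(2\log n)$. Only such cells matter, and on them $|e_t|+|f_t|\lesssim1$. The vectors $\one_{x_t\in c}\zeta_te_t$ and $\one_{x_t\in c}\zeta_tf_t$ are centred, and $|\E\one_{x_t\in c}e_tf_t|\le C\sqrt{p_c/n}$ by (\ref{rho}). So the partial sums of these three sequences are $\lesssim1/\varepsilon_c$.

It follows that $\widehat e_t=e_t-\mu_c'\zeta_t$ and $\widehat f_t=f_t-\nu_c'\zeta_t$ with $\|\mu_c\|+\|\nu_c\|\lesssim\varepsilon_c$. Expanding the product, each cell contributes $\lesssim1$ to the partial sums of $\widehat\gamma_t\widehat e_t\widehat f_t-\gamma_te_tf_t$. Hence
\begin{equation}\label{cell}
\max_{k\le Tn}\Big|\sum_{t\le k}(\widehat\gamma_t\widehat e_t\widehat f_t-\gamma_te_tf_t)\Big|\lesssim n^{3/10},\qquad\max_{t\le Tn}|\widehat\gamma_t\widehat e_t\widehat f_t-\gamma_te_tf_t|\lesssim n^{-1/4}.
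\end{equation}

Next, $\gamma_te_tf_t-\psi_{n,t}=\gamma_te_t\rho_t$. By (\ref{conc}) and (\ref{rho}), its centred partial sums are $\lesssim1$ in $L^2$ on $\mathcal E_n$. Since $\gamma_te_t$ is orthogonal to the range of $\Pi$, its mean is
\[
\E\big[\gamma_te_t(g(\lambda_t)-g(x_t))\big]+O(b^2)=-\E\big[\gamma_te_t\partial g(\lambda_t)\dot\lambda_t'\big](\theta_n-\theta)+O(n^{-3/5}).
\]
This proves the claim on the partial sums. The claim on $\widehat\Omega$ follows from (\ref{tay}), (\ref{rho}), the second part of (\ref{cell}), and (\ref{conc}) applied to products of two coordinates, which is permitted by (\textbf{A3}).

For $\widehat\Gamma$, compare the population regression of $\one_{Y_t=y}$ on $\zeta_t$ with a tangent line of $g$ in the cell. By the Cauchy--Schwarz inequality and (\ref{tay}), their coefficients differ by $\lesssim\varepsilon_c+b^2$. So $|\widehat d_t-\partial g(x_t)|\lesssim\varepsilon_c/b+b$, and
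\[
\frac1n\sum_{t\le n}\one_{\widehat\gamma_t>0}\big(\widehat d_t-\partial g(x_t)\big)^2\lesssim\sum_c\bar p_c\Big(\frac{\varepsilon_c^2}{b^2}+b^2\Big)\lesssim n^{-1/10}.
\]
We may thus replace $\widehat\gamma_t\widehat e_t\widehat d_t$ by $\gamma_te_t\partial g(x_t)$ in $\widehat\Gamma$, and conclude by (\ref{conc}) and (\ref{tay}).

\medskip
2. Coordinates of the first type are orthogonal to $\kappa$. For the second type, the expectation is $\E[\gamma_te_t\,g(y|\lambda_t)\kappa(y,\lambda_t)]$. The function $g\kappa$ is Lipschitz in $\lambda$, so it is within $O(b)$ in $L^2$ of a function of $x_t$ that is constant on cells. The latter is orthogonal to $\gamma_te_t$.

\medskip
3. We have $W_{i,t}\to W$ boundedly in probability. It is enough to show that $\gamma_t\to1$ in probability and that $\Pi W\to\E(W|\lambda_t)$ in $L^2$. Note that $x_t-\lambda_t=o_P(b)$. By Lemma \ref{spread}, applied around the grid points, $x_t$ and $\lambda_t$ lie in the same cell with probability tending to one.

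Call a cell $\varepsilon$-flat if $\var(x_t/b\,|\,x_t\in c)<\varepsilon$. Half the mass of such a cell lies in an interval of length $3\sqrt\varepsilon\,b$. By Lemma \ref{spread}, the total mass of these cells tends to $0$ as $n\to\infty$ and then $\varepsilon\to0$. The cells with $p_c<n^{-1/2}$ have total mass $\lesssim n^{-1/5}$. Every other cell satisfies $\sigma_{\min}(M_c)\ge\varepsilon\bar p_c/4$, so $\gamma_c=1$ for large $n$. Hence $\gamma_t\to1$.

Write $W=\E(W|\lambda_t)+W^\perp$. Approximating the first term by a continuous function shows that $\Pi\E(W|\lambda_t)\to\E(W|\lambda_t)$. The $\varepsilon$-flat cells contribute at most four times their mass to $\|\Pi W^\perp\|_2^2$. Let $\phi(x_t)$ equal $\Pi W^\perp$ on the other cells and zero elsewhere. Then $|\phi|\le C/\varepsilon$, and its slopes are at most $C/(\varepsilon b)$. Since $W^\perp$ is orthogonal to $\phi(\lambda_t)$,
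\[
\E\phi(x_t)^2=\E\big[W^\perp(\phi(x_t)-\phi(\lambda_t))\big]\to0.
\]
Letting $\varepsilon\to0$ gives $\Pi W^\perp\to0$. \finl

We now finish the proof. The variables (\ref{ideal}) are orthogonal to $\mathcal K$, and their closed span contains the coordinates of $S^*_t$. For the first term of $S_t^*$, use the density of the $w_i$ in $L^2$ with weight $v(\lambda_t)$. For the second, note that $(D_t-\E(D_t|\lambda_t))s(Y_t,\lambda_t)$ is the $L^2$ sum over $y$ of the second variable in (\ref{ideal}) with $W=D_ts(y,\lambda_t)$, and use density with weight $g(y|\lambda_t)$.

Put $H_n=\Gamma_n'\Omega_n^{-1}\Gamma_n$. For every matrix $G$ of suitable size,
\[
H_n\ge G'\Gamma_n+\Gamma_n'G-G'\Omega_nG.
\]
Choose a fixed $G$ with finitely many non-zero rows, such that the limit of $G'\psi_{n,t}$ is close to $S_t^*$. This gives $H_n\ge\Sigma_*-o(1)\mathrm{Id}$.

Let $A_n=H_n^{-1}\Gamma_n'\Omega_n^{-1}$ and $\varphi_{n,t}=A_n\psi_{n,t}$. Since $\|\Omega_n^{-1}\|\le L$, we have $\|A_n\|\lesssim1$. Moreover,
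\[
\E\varphi_{n,t}S_t'=\mathrm{Id},\qquad\E\varphi_{n,t}\varphi_{n,t}'\le H_n^{-1}\le\Sigma_*^{-1}+o(1)\mathrm{Id}.
\]
By Lemma \ref{lin}(2), $\E\varphi_{n,t}\kappa\to0$ for $\kappa\in\mathcal K$. As $\varphi_{n,t}$ is bounded in $L^2$, this extends to the closure of $\mathcal K$. So $\E\varphi_{n,t}S_t^{*\prime}\to\mathrm{Id}$, and expanding the square gives
\begin{equation}\label{l2}
\E\|\varphi_{n,t}-\Sigma_*^{-1}S_t^*\|^2\to0.
\end{equation}
In particular $H_n\to\Sigma_*$. By Lemma \ref{lin}(1), $\widehat\Sigma-H_n$ and $\widehat A-A_n$ are $O_P(n^{-\epsilon/2})$. Using $A_n\Gamma_n=\mathrm{Id}$ and Doob's inequality, we get uniformly in $k\le Tn$
\[
k\big(\widehat\theta(T_{1,k})-\theta\big)=k(\theta_n-\theta)+\widehat A\sum_{t\le k}\widehat\psi_t=\sum_{t\le k}\varphi_{n,t}+o_P(\sqrt n).
\]
Doob's inequality and (\ref{l2}) yield the stated expansion. Regularity follows from (\ref{proj}), (\ref{lan}) and Le Cam's third lemma. \fint

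\subsubsection{Proof of Theorems \ref{retro} and \ref{seq}}
The partial sums of the stationary ergodic martingale differences $(S_t^*,\ell_t)$ satisfy the functional central limit theorem. By (\ref{lan}), the laws $\prob^n_{\tau,\delta,\kappa}$ are contiguous to the stationary law up to time $Tn$. Theorem \ref{est}, (\ref{proj}) and Le Cam's third lemma show that, under these laws,
\[
\Big(\frac{[nu]}{\sqrt n}\,\widehat\Sigma^{1/2}\big(\widehat\theta(T_{1,[nu]})-\theta\big)\Big)_{0\le u\le T}\loi B_{\tau,\delta}.
\]
Both statistics are continuous functionals of this process. This proves part (i) of each theorem.

For part (ii), consider a test based on the observations up to time $un$, with $u=1$ in Theorem \ref{retro} and $n=m$ in Theorem \ref{seq}. Put $p=1-\tau/u$, and compare $\prob^n_{\tau,\delta,\kappa}$ with the null sequence $\prob^n_{0,p\delta,p\kappa}$. By (\ref{lan}), their log-likelihood ratio is asymptotically $\mathcal N(-\sigma^2/2,\sigma^2)$ under the latter, with
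\[
\sigma^2=\big(\tau p^2+(u-\tau)(1-p)^2\big)\E\ell_0^2=\tau(1-\tau/u)\,\E\ell_0^2.
\]
By the Neyman--Pearson lemma, the limiting power is at most $\Phi(\sigma-z_\alpha)$. Taking the infimum over $\kappa$ and using (\ref{proj}) gives the bounds.

Finally, $\sqrt n\,\delta'\widehat\Sigma\big(\widehat\theta(T_{[n\tau]+1,[nu]})-\widehat\theta(T_{1,[n\tau]})\big)$ is asymptotically normal with variance $\delta'\Sigma_*\delta/(\tau(1-\tau/u))$. Its limiting mean is $0$ under the null sequences and $\delta'\Sigma_*\delta$ under $\prob^n_{\tau,\delta,\kappa}$. The one-sided test, studentized with $\widehat\Sigma$ and performed at time $[nu]$, attains the bound. \fint

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Ahmad, A. and Francq, C. (2016). Poisson QMLE of count time series models. {\it J. Time Ser. Anal.} 37.
\item Aknouche, A., Bendjeddou, S. and Touche, N. (2018). Negative binomial quasi-likelihood inference for general integer-valued time series models. {\it J. Time Ser. Anal.} 39.
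\item Aknouche, A. and Francq, C. (2021). Count and duration time series with equal conditional stochastic and mean orders. {\it Econometric Theory} 37.
\item Aknouche, A. and Francq, C. (2023). Two-stage weighted least squares estimator of the conditional mean of observation-driven time series models. {\it J. Econometrics} 237.
\item Bara\'nski, K., Gutman, Y. and \'Spiewak, A. (2020). A probabilistic Takens theorem. {\it Nonlinearity} 33.
\item B\'ar\'any, B., Simon, K., Solomyak, B. and \'Spiewak, A. (2022). Typical absolute continuity for classes of dynamically defined measures. {\it Adv. Math.} 399.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. {\it J. Econometrics} 34.
\item De Philippis, G., Marchese, A., Merlo, A., Pinamonti, A. and Rindler, F. (2025). On the converse of Pansu's theorem. {\it Arch. Ration. Mech. Anal.} 249.
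\item De Philippis, G. and Rindler, F. (2016). On the structure of $\mathcal A$-free measures and applications. {\it Ann. of Math.} 184.
\item Diop, M. L. and Kengne, W. (2017). Testing parameter change in general integer-valued time series. {\it J. Time Ser. Anal.} 38.
\item Diop, M. L. and Kengne, W. (2020). Poisson QMLE for change-point detection in general integer-valued time series models. arXiv:2007.13858.
\item Diop, M. L. and Kengne, W. (2021). Epidemic change-point detection in general integer-valued time series. arXiv:2103.13336.
\item Doukhan, P. and Kengne, W. (2015). Inference and testing for structural change in general Poisson autoregressive models. {\it Electron. J. Stat.} 9.
\item Drost, F. C., van den Akker, R. and Werker, B. J. M. (2009). Efficient estimation of auto-regression parameters and innovation distributions for semiparametric integer-valued AR($p$) models. {\it J. R. Stat. Soc. B} 71.
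\item Feng, D.-J. and Hu, H. (2009). Dimension theory of iterated function systems. {\it Comm. Pure Appl. Math.} 62.
\item Folland, G. B. (1975). Subelliptic estimates and function spaces on nilpotent Lie groups. {\it Ark. Mat.} 13.
\item Folland, G. B. and Stein, E. M. (1982). {\it Hardy Spaces on Homogeneous Groups}. Princeton University Press.
\item Godambe, V. P. (1985). The foundations of finite sample estimation in stochastic processes. {\it Biometrika} 72.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. Springer.
\item Jordan, T. and Rapaport, A. (2021). Dimension of ergodic measures projected onto self-similar sets with overlaps. {\it Proc. Lond. Math. Soc.} 122.
\item Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. {\it Ann. Statist.} 41.
\item Neumann, M. H. (2011). Absolute regularity and ergodicity of Poisson count processes. {\it Bernoulli} 17.
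\item Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. {\it J. Econometrics} 38.
\item Peres, Y. and Solomyak, B. (1998). Self-similar measures and intersections of Cantor sets. {\it Trans. Amer. Math. Soc.} 350.
\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. {\it Econometrica} 56.
\item Shmerkin, P. (2014). On the exceptional set for absolute continuity of Bernoulli convolutions. {\it Geom. Funct. Anal.} 24.
\item Solomyak, B. (1995). On the random series $\sum\pm\lambda^n$ (an Erd\H{o}s problem). {\it Ann. of Math.} 142.
\item Stein, E. M. (1993). {\it Harmonic Analysis}. Princeton University Press.
\item Swensen, A. R. (1985). The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. {\it J. Multivariate Anal.} 16.
\item Tasso, E. (2025). A Besicovitch--Federer projection theorem for measures. Preprint.
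\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Wefelmeyer, W. (1996). Quasi-likelihood models and optimal inference. {\it Ann. Statist.} 24.
\end{list}}
\end{document}
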